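# The Exact Convergence Rate of the Discrete First Order Algorithm for L0-L2 Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dedieu, Lázaro-Gredilla and George learn sparse Ising graphs by minimizing a convex loss over vectors with at most $k$ non-zero entries and L2 norm at most $\theta$. Their discrete first order (DFO) algorithm, a form of iterative hard thresholding, reaches an $\epsilon$-accurate stationary point in $O(1/\epsilon)$ iterations. We determine how far this guarantee can be improved. With $R=\theta^2/\epsilon$, the worst-case number of iterations is $\Theta(\min\{R,\sqrt k\,R^{3/4}\})$ for every $k\ge5$. The upper bound holds for all smooth convex losses. The lower bound holds for the logistic, interaction screening and least-squares losses, and the exponent $3/4$ remains optimal for $\pm1$ samples. We also give an accelerated variant that needs only $\tilde O(\sqrt{kR})$ gradients.

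## 1 Introduction

The graph of a sparse Ising model can be learned by regressing each spin on the other $p-1$. Given samples $(x_i,y_i)\in\{-1,1\}^{p-1}\times\{-1,1\}$, Dedieu, Lázaro-Gredilla and George (2021) solve at each node

$$\min_{w\in\mathcal F} f(w),\qquad f(w)=\frac1n\sum_{i=1}^n\psi(y_ix_i^Tw),\qquad \mathcal F=\{w:\|w\|_0\le k,\ \|w\|_2\le\theta\},\tag{1}$$

where $\theta=\lambda/\sqrt k$ and $\lambda$ bounds the model width. They take $\psi(t)=\log(1+e^{-2t})$ for logistic regression (LR) and $\psi(t)=e^{-t}$ for interaction screening (ISE). We also consider least-squares (LS), $\psi(t)=(1-t)^2/2$.

Their DFO algorithm starts at some $w^{(1)}\in\mathcal F$ and repeats the update

$$v=w-\tfrac1D\nabla f(w),\qquad w^+=\min\{1,\theta/\|v_S\|_2\}\,v_S,\tag{2}$$

where $S$ indexes the $k$ largest entries of $v$ in absolute value. We break ties by index. The quantity we study is the stopping time

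$$T=\min\{t:\|w^{(t+1)}-w^{(t)}\|_2^2\le\epsilon\}.$$

The iterate $w^{(T)}$ is called an $\epsilon$-accurate stationary point.

**Notation:** $v_S$ is $v$ with the entries outside $S$ set to zero, and $\|\cdot\|$ is the L2 or operator norm. The loss is convex with $C$-Lipschitz gradient, $D>C$, and $\gamma=1-C/D$. We assume $R=\theta^2/\epsilon\ge1$.

If $X$ is the design matrix, one can take $C=\|X\|^2/n$ for LR and LS. For ISE this is multiplied by $e^\tau$, where $\tau$ bounds $|x_i^Tw|$ on $\mathcal F$. Continuing $\psi$ quadratically outside $[-\tau,\tau]$ makes that constant global without changing any run.

**The known rate:** Proposition 2 of Dedieu et al. gives $T=O(1/\epsilon)$, following Bertsimas, King and Mazumder (2016). The authors remark that the algorithm is much faster in practice. Their argument does not use convexity, and without the L0 constraint convexity would give $T=O(1/\sqrt\epsilon)$.

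**What this paper is about:** We show that the true exponent is $3/4$, halfway between these two. Section 2 improves the upper bound. Section 3 shows that no further improvement is possible for DFO. Section 4 modifies the algorithm to reach the exponent $1/2$. All proofs are in the Supplementary Materials.

## 2 Convergence Properties

### 2.1 Comparisons with Existing Work

| Algorithm and paper | Gradient evaluations |
|---|---|
| Projected gradient, no L0 constraint (Beck 2017) | $O(R^{1/2})$ |
| DFO (Bertsimas et al. 2016; Dedieu et al. 2021) | $O(R)$ |
| DFO (this paper) | $\Theta(\min\{R,\sqrt k\,R^{3/4}\})$ |
| Accelerated DFO (this paper) | $\tilde O(\sqrt k\,R^{1/2})$ |

*Table 1: Worst-case cost of an $\epsilon$-accurate stationary point for fixed $D/C$. The second row was stated in terms of the initial optimality gap, which is at most $2D\theta^2$ after one step.*

Without the rescaling, (2) is iterative hard thresholding (Blumensath and Davies 2009), whose fixed points were studied by Beck and Eldar (2013). The faster rates that we know of are of two kinds.

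The first kind assumes restricted isometry, or restricted strong convexity together with a relaxed sparsity level (Jain, Tewari and Kar 2014; Axiotis and Sviridenko 2022). The L0 algorithm of Chen et al. (2023) for Ising models also needs a condition of this type.

The second kind is asymptotic. Alcantara and Lee (2022) obtain local rates once the support has been identified, with no bound on the time this takes.

Our bounds need no conditioning assumption, hold from the first iteration, and do not depend on $p$. Classical lower bounds of order $1/\epsilon$ (Cartis, Gould and Toint 2010; Carmon et al. 2020) use non-convex objectives, so they do not apply to Problem (1).

### 2.2 Upper Bound for Smooth Convex Losses

**Theorem 1.** *For every smooth convex $f$ and every $w^{(1)}\in\mathcal F$,*
$$T\le\frac{36}{\gamma}\min\{R,\ \sqrt k\,R^{3/4}\}.$$

Thus the smallest squared step among the first $t$ is $O(\theta^2\min\{t^{-1},k^{2/3}t^{-4/3}\})$. Since $kR=\lambda^2/\epsilon$, we also get a bound that is uniform in $k$.

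**Corollary 1.** *For L0-L2 constrained LR and ISE, $T\le 36\gamma^{-1}(\lambda^2/\epsilon)^{3/4}$.*

The main observation is that a short step which changes the support certifies near-optimality over all of $\mathcal F$. It follows from a one-step inequality (Lemma 1) in the spirit of the thresholding inequalities of Liu and Barber (2020) and de Vazelhes, Yuan and Gu (2025).

## 3 Lower Bounds

In this section we fix any $\kappa>1$ and any of the three losses, and run DFO with $D=\kappa\|X\|^2/n$. In our instances $|x_i^Tw|$ can be made arbitrarily small on $\mathcal F$, so $D>C$ for ISE too.

### 3.1 Lower Bound for Real-Valued Samples

**Theorem 2.** *There is $c_\kappa>0$ with the following property. For all $k\ge5$ and $0<\epsilon\le\theta^2$, there are real-valued samples and a point $w^{(1)}\in\mathcal F$ for which*
$$T\ge c_\kappa\min\{R,\ \sqrt k\,R^{3/4}\}.$$

So the known rate $1/t$ is exact for the first $k^2$ iterations, and the exact rate afterwards is $k^{2/3}t^{-4/3}$. The L2 constraint is never active in these runs, so the theorem also applies to plain iterative hard thresholding for best subsets.

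Here is the idea for $k=5$, $\theta=1$ and $\epsilon=\sigma^4$. A unit of mass moves from one pair of coordinates to the next at speed $\sigma^2$. This takes $\sigma^{-2}$ iterations and lowers the loss by about $\sigma^2$, which pays for three support changes of length about $\sigma$. These changes bring in the following pair. A pair $j$ positions ahead has gradient about $j\sigma^2$, so DFO cannot skip ahead if the number of pairs is a small multiple of $1/\sigma$. The total is of order $\sigma^{-3}=\epsilon^{-3/4}$.

### 3.2 Lower Bound for Binary Samples

The construction above uses features of very different sizes. A chain of auxiliary coordinates reproduces their effect with spins.

**Theorem 3.** *Let $\alpha<3/4$. There are instances of Problem (1) with $\pm1$ samples and arbitrarily large $\lambda^2/\epsilon$, and points $w^{(1)}\in\mathcal F$, for which $T\ge(\lambda^2/\epsilon)^\alpha$.*

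Hence the exponent in Corollary 1 is optimal for the estimators of Dedieu et al.

**Remark:** Like the guarantee they address, Theorems 2 and 3 concern the worst case over samples and starting points. We do not claim that these samples are typical draws from a sparse Ising model. In Theorem 3 both $\lambda$ and $\epsilon$ are small, and the statement concerns their scale-free ratio.

## 4 Accelerated Discrete First Order Algorithm

The slow phases can be shortened by optimizing over the current support between DFO steps. This kind of alternation appears in Foucart (2011) and Alcantara and Lee (2022). We combine it with the regularization technique of Nesterov (2012).

Rescale so that $D=\theta=1$, and put $\delta=R^{-1/2}$. Let $P_S$ be the projection onto the convex set $\mathcal F_S=\{u:u_{S^c}=0,\ \|u\|\le1\}$, and let $\Gamma_S(u)=u-P_S(u-\nabla f(u))$.

**One round of accelerated DFO**

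1. Compute $w^+$ and $S$ by (2). If $\|w^+-w\|\le\delta$, return $w$. Otherwise set $w=w^+$.
2. For $\mu=1,\frac14,\frac1{16},\dots$, let $F=f+\frac\mu2\|\cdot-w\|^2$. Use accelerated projected gradient to find $w'\in\mathcal F_S$ with $F(w')\le\min\{F(w),\ \min_{\mathcal F_S}F+\mu\delta^2/32\}$, and set $w=w'$. End the round as soon as $\|\Gamma_S(w)\|\le\delta$.

**Theorem 4.** *For fixed $D/C$, accelerated DFO returns an $\epsilon$-accurate stationary point after $O(\sqrt{kR}\,\log^2(2kR))$ evaluations of $f$ and $\nabla f$.*

For LR and ISE this is $\tilde O(\lambda/\sqrt\epsilon)$, which by Theorem 3 is polynomially better than the worst case of DFO.

## 5 Further Work

We leave open the exact rate for $k\le4$, and whether Theorem 4 is optimal among all first order methods.

---

# Supplementary Materials

Replacing $f$ by $f(\theta\,\cdot)/(D\theta^2)$, we assume $D=\theta=1$. The stopping threshold on the step length becomes $\delta=R^{-1/2}\le1$.

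## A Analysis of the upper bounds

### A.1 A one-step inequality

**Lemma 1.** *Let $w,u\in\mathcal F$, let $w^+$ and $S$ be given by (2), and let $\nu=\min_{i\in S}|w_i^+|$. Then $2\nu\|u_{S^c}\|_1\le\|w^+-u\|^2$, and*
$$f(w^+)-f(u)\le\tfrac12\|w-u\|^2-\tfrac12\|w^+-u\|^2-\tfrac\gamma2\|w^+-w\|^2+\nu\|u_{S^c}\|_1.\tag{3}$$

**Proof:** If $u$ has $r$ non-zero entries outside $S$, it vanishes on at least $r$ indices of $S$. Hence $\|w^+-u\|^2\ge r\nu^2+\|u_{S^c}\|^2\ge2\nu\|u_{S^c}\|_1$.

Write $v_S=(1+\mu)w^+$ with $\mu\ge0$. If $\mu>0$, then $\|w^+\|=1\ge\|u\|$, so $\langle w^+,u-w^+\rangle\le-\frac12\|u-w^+\|^2$. Entries of $v$ outside $S$ are at most $(1+\mu)\nu$ in absolute value. Therefore
$$\langle v-w^+,u-w^+\rangle\le-\tfrac\mu2\|u-w^+\|^2+(1+\mu)\nu\|u_{S^c}\|_1\le\nu\|u_{S^c}\|_1.$$

Convexity and smoothness give
$$f(w^+)-f(u)\le\langle w-v,w^+-u\rangle+\tfrac{1-\gamma}2\|w^+-w\|^2.$$
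To obtain (3), split $w-v=(w-w^+)+(w^+-v)$ and use $2\langle w-w^+,w^+-u\rangle=\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2$. $\square$

### A.2 Proof of Theorem 1

Call $f(w)-\min_{\mathcal F}f$ the *gap*. Call a step *long* if its length exceeds $\delta$. Call a step after the first a *switch* if its set $S$ differs from the previous one.

Lemma 1 with $u=w$ shows that a step of length $s$ lowers $f$ by at least $\gamma s^2/2$. With $u$ a minimizer, it shows that the gap is at most $2$ after one step. Hence $T\le2+4/(\gamma\delta^2)\le6R/\gamma$.

**Switches.** In a switch of length $s$, some $i\in S$ has $w_i=0$, so $\nu\le s$. Take $u$ a minimizer in (3). Since $\|u\|_1\le\sqrt k$, the gap after the switch is at most $2s+\sqrt ks\le3\sqrt k\,s$.

Let $\Delta_J$ be the gap after the $J$th switch, and $\Delta_0$ the gap after the first step. Then $\Delta_{J-1}\ge\Delta_J+\gamma\Delta_J^2/(18k)$. As $\Delta_J\le2$, this gives $1/\Delta_J-1/\Delta_{J-1}\ge\gamma/(20k)$ whenever $\Delta_J>0$. Thus
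$$\Delta_J\le\frac{20k}{\gamma J}.\tag{4}$$
In particular, at most $40k/(\gamma^2J\delta^2)$ long steps follow the $J$th switch.

**Steps between switches.** Consider $\ell$ consecutive long steps, after the first step, none of which is a switch. By (3) with $u=w$, each lowers $f$ by at least $\delta^2/2$. Now sum (3) over these steps with $u$ their final iterate, so that $u_{S^c}=0$. This gives $\ell(\ell-1)\delta^2/4\le2$, hence $\ell+1\le5/\delta$.

For every $J\ge1$ we therefore have
$$T\le2+\frac{5J}\delta+\frac{40k}{\gamma^2J\delta^2}.$$
Taking $J=\lceil3\gamma^{-1}\sqrt{k/\delta}\,\rceil$ gives $T\le36\gamma^{-1}\sqrt k\,\delta^{-3/2}$. $\square$

### A.3 Proof of Theorem 4

The function $F$ is $\mu$-strongly convex and $2$-smooth. Let $w^*$ minimize it over $\mathcal F_S$. After $t$ iterations from $w$, accelerated projected gradient has error at most
$$(1-\sqrt{\mu/2})^t\left(F(w)-F(w^*)+\tfrac\mu2\|w-w^*\|^2\right)$$
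(Beck 2017, Theorem 10.42). The last factor is at most $4$, so one inner solve costs $O(\mu^{-1/2}\log(2/(\mu\delta)))$.

Strong convexity gives $\|w'-w^*\|\le\delta/4$. The map $\Gamma_S$ is $2$-Lipschitz. Optimality of $w^*$ and non-expansiveness of $P_S$ give $\|\Gamma_S(w^*)\|\le\mu\|w^*-w\|$.

So if the test fails at $w'$, then $\|w^*-w\|\ge\delta/(2\mu)$ and $\|w'-w\|\ge\delta/(4\mu)$. Since $F(w')\le F(w)$, the loss has dropped by at least $\delta^2/(32\mu)$. If step 2 lowers $f$ by $d\le2$ in total, its last $\mu$ is thus either $1$ or at least $\delta^2/(128d)$. The round costs $O((1+\sqrt d/\delta)\log(2/\delta))$.

If a round selects the same $S$ as the previous one, it stops at step 1. So every round except the first and last begins with a long switch. The loss never increases, so (4) still holds, and taking $J=\lceil\sqrt k/\delta\rceil$ shows that there are $O(\sqrt k/\delta)$ rounds.

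By (4) and Cauchy–Schwarz, the rounds opened by switches $J,\dots,2J-1$ have $\sum\sqrt d\le\sqrt{20k/\gamma}$. Summing over $J=1,2,4,\dots$ completes the proof. $\square$

## B Analysis of the lower bounds

### B.1 A slow quadratic

Fix $0<c\le1/200$. The instance has integer parameters $m\ge1$ and $N\ge2$ and a real parameter $\sigma>0$. Put $\xi=N\sigma\sqrt m$. Asymptotic notation refers to $\xi\to0$ with $c$ fixed, and is uniform in everything else.

There are $m$ *chains*. Chain $i$ consists of *blocks* $(i,j)$, $0\le j\le N$. Each block has three coordinates $a,b,h$ and a weight $\omega$, equal to $\sqrt m$ if $j\in\{0,N\}$ and to $1$ otherwise. Its *mass* is $z=\omega(a+2b)$. Its *signal* $e$ is
$$e_{i,0}=0,\qquad e_{i,1}=z_{i,0}+z_{i-1,N}-1,\qquad e_{i,j}=z_{i,j-1}\quad(j\ge2),$$
where $z_{0,N}=1$. Its *residuals* are
$$r=4a-2b+h-2\sigma e,\qquad s=h-\sigma e.$$
With $M=c\sigma/\sqrt m$, define the convex quadratic
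$$q=\frac c2\sum_{i,j}(r_{i,j}^2+s_{i,j}^2)+\sum_i\Big[\frac M2\Big(\sum_jz_{i,j}-1\Big)^2-\sigma^2\sum_jj\,z_{i,j}\Big].$$

Without the signals, the first sum has a block-diagonal Hessian of norm at most $22c$. The signals contribute $O(\sigma\sqrt m)$ to the norm, and the second sum contributes $O(M(m+N))$. So $\|\nabla^2q\|\le22c+o(1)$.

**Lemma 2.** *For $\xi\le\xi_0(c)$ there is a starting point with $2m+3$ non-zero entries and the following property. Repeatedly keep the $2m+3$ largest entries, in absolute value, of $v=w-\nabla q(w)$, allowing arbitrary errors of at most $\sigma^3$ in each entry of $v$. Then during the first $mN/(14\sigma^2)$ steps, every step is longer than $\sigma^2$, every discarded entry is smaller than $\sigma$ in absolute value, and $\|w\|^2\le1/2$.*

### B.2 Preliminary results

We call the entries of $v$ *candidates*. Up to the allowed errors, they are
$$v_a=a-4cr+\omega\phi,\qquad v_b=b+2cr+2\omega\phi,\qquad v_h=h-c(r+s),\tag{5}$$
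where
$$\phi_{i,j}=\sigma^2j-M\Big(\sum_{j'}z_{i,j'}-1\Big)+c\sigma(2\tilde r+\tilde s).$$
Here $\tilde r,\tilde s$ are the residuals of the block whose signal involves $z_{i,j}$. There is at most one such block, and the term is absent if there is none.

A block is *open* if both $a$ and $b$ are in the support. The *level* of a chain is $L=M\sigma^{-2}(\sum_{\text{open}}z-1)$.

**Cycles.** The run consists of cycles $(i,j)$, $j\ge1$, in lexicographic order. In cycle $(i,j)$, block $(i,j)$ is the *receiver* and block $(i,j-1)$ is the *donor*. The receiver of the next cycle is the *successor*. The blocks $(i',N)$ for $i'<i$ and $(i',0)$ for $i'>i$ are *parked*.

Let $t_0$ be the least integer $t\ge1$ with $c(1-2c)^t>(1-4c)^t$, and put $\beta=c^2(1-2c)^{t_0}$. A point is *ready* for cycle $(i,j)$ if the following hold.

- **(R1)** The support consists of $a,b$ for the parked blocks and the donor, and $a,b,h$ for the receiver.
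- **(R2)** The receiver has $0<a\le\sigma$, $\beta\sigma\le b\le\sigma$ and $h\ge c\sigma/2$. Its pair $(r,s)$ is within $o(\sigma)$ of the cone $\{0\le r\le-s\}$. All other residuals are $o(\sigma)$.
- **(R3)** $L_i\in[j-2.5,\,j-0.8]$. Later chains have $|L|\le0.1$, and earlier chains have $|L|\le N+1$.

We start with $b=2a$ and $z=1$ in every block $(i,0)$, with $a=b=\sigma/2$ and $h=\sigma$ in block $(1,1)$, and with all other coordinates zero. This point is ready for the first cycle.

**Standing bounds.** We argue by induction on the iteration. At each step we assume that the support has so far evolved as described in Section B.3, and deduce the next support from the candidates. The induction also carries three bounds:

- all residuals are at most $3\sigma$ in absolute value;
- in each chain, the blocks that are not open have total mass in $[0,\sigma\sqrt m]$;
- all levels satisfy $|L|\le N+1$.

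Write $\pm x$ for an error of absolute value at most $x$. The bounds give $\phi_{i,j}=\sigma^2(j-L_i\pm10c)$, so $\omega\phi=o(\sigma)$. They also show that the open mass of each chain is $1+o(1)$.

Consequently, if the receiver has mass $z$, its signal is $1-z+o(1)$, the successor's signal is $z+o(1)$, and every other signal is $o(1)$. Coordinates move by $O(\sigma)$ per step, so masses and signals move by $o(1)$ per step.

**Slow dynamics.** By (5), a block that stays open satisfies
$$z^+=z+5\omega^2\sigma^2(j-L\pm0.1).\tag{6}$$
Let $\bar j$ be the $\omega^2$-weighted mean index of the open blocks of a chain. Then $L^+$ is a convex combination of $L$ and $\bar j\pm0.1$, with weight between $5M$ and $o(1)$ on the latter. This preserves the level bounds of the other chains in (R3). Since $M\sigma^{-2}\to\infty$, the active chain has $|L-\bar j|\le0.1+o(1)$ after $\Theta(\sigma^{-2})$ steps.

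While the donor and receiver are both open, let $U$ be the mass gained by the receiver in this cycle and $V$ the mass lost by the donor. Write $\omega_r,\omega_d$ for their weights. By (6),
$$U/\omega_r^2+V/\omega_d^2\ \text{ increases by between }4\sigma^2\text{ and }6\sigma^2\text{ per step.}\tag{7}$$
This has three consequences.

- **(S1) Every such step is longer than $\sigma^2$.** Indeed, the affine function in (7) has gradient of norm at most $\sqrt{10}$.
- **(S2) The receiver's mass is within $o(1)$ of a sequence that starts at $0$ and has increments in $[2\sigma^2,6\sigma^2]$.** Indeed, $U-V=o(1)$, and at least one of the two weights is $1$ because $N\ge2$.
- **(S3) $U\ge0$ exactly.** If $\omega_r=1$, then $\bar j\le j-0.5$, so $L\le j-0.4$ throughout and (6) shows that $U$ increases. Otherwise $\omega_d=1$ and $\bar j\ge j-0.5$. By (R3), $L$ then never falls below its initial value. So $U\ge V$, and (7) gives $U\ge0$.

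**Fast dynamics.** We repeatedly use the following fact. If a linear contraction depending only on $c$ is iterated with errors $o(\sigma)$, the result stays within $o(\sigma)$ of the exact trajectory for all time.

An open block with $h=0$ satisfies $r^+=(1-20c)r+o(\sigma)$. So the parked blocks and the open donor keep $r,s=o(\sigma)$. This gives
$$a=z/(5\omega)+o(\sigma),\qquad b=2a+o(\sigma),\qquad v_h=o(\sigma).\tag{8}$$
Empty blocks other than the successor have candidates $o(\sigma)$. In any open block whose mass is bounded away from zero, $a/\sigma$ and $b/\sigma$ tend to infinity.

Finally, consider a block in which $a$ and $h$ are selected. Let $\chi=20$ if $b$ is selected too, and $\chi=16$ if $b$ stays zero. With $u=-c(r+s)$, up to errors $o(\sigma)$,
$$r^+=(1-\chi c)r+u,\qquad s^+=s+u,\qquad u^+=(1-2c)u+\chi c^2r.\tag{9}$$
On $(r,s)$ this is the contraction $I-c\begin{pmatrix}\chi+1&1\\1&1\end{pmatrix}$. It preserves the cone $\{r\ge0,\ u\ge0\}$, which is the cone in (R2). On this cone $s$ is non-decreasing, and $r-s$ is non-negative and non-increasing.

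### B.3 Proof of Lemma 2

We follow one cycle that has a successor, starting from a ready point. Plain letters refer to the receiver, primes to the successor, and the subscript $d$ to the donor.

**Stage 1: until $z\ge\beta$, the support does not change.** All candidates outside the support are at most $8c\beta\sigma+o(\sigma)$ in absolute value.

The receiver follows (9) with $\chi=20$, and its signal stays in $[1-\beta-o(1),1+o(1)]$. Hence $h=s+\sigma e\ge(c/2-\beta)\sigma-o(\sigma)$. The quantity $g=4a-2b=r-s+\sigma e$ is at least $\sigma/2$, and exceeds its initial value by at most $o(\sigma)$. Now
$$5a=z/\omega+g,\qquad10b=4z/\omega-g,$$
so (S3) gives $a\ge\sigma/10$ and $b\ge\beta\sigma-o(\sigma)$. All three coordinates therefore stay selected.

By (S2) the stage lasts $\Theta(\sigma^{-2})$ steps, so at its end $r,s=o(\sigma)$.

**Stage 2: before $z\ge1-c$, the coordinate $a'$ replaces $h$.** The open blocks keep their $2m+2$ places, and one place remains. Since $b'=h'=0$,
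$$v_{a'}=(1-16c)a'+8c\sigma z+o(\sigma).$$
Thus $0\le a'\le\sigma z/2+o(\sigma)$, and (5) gives
$$|v_{b'}|\le4c\sigma z+o(\sigma),\qquad|v_{h'}|\le3c\sigma z+o(\sigma).$$
So the remaining place goes to $h$ or to $a'$.

While $h$ holds it, $r,s=o(\sigma)$ and $h=\sigma(1-z)+o(\sigma)$. Hence $h$ leaves only when $1-z\le8cz+o(1)$, and it must leave before the stage ends. Afterwards (S2) gives $|r|,|s|\le8c\sigma z+o(\sigma)$. So $|v_h|\le16c^2\sigma z+o(\sigma)$, and $h$ does not return.

**Stage 3: $h'$ replaces $a_d$.** Now $v_{a'}\ge7c\sigma$, while candidates outside the support are at most $4c\sigma+o(\sigma)$ in absolute value. By (8), the support cannot change until $a_d\le5c\sigma$. This requires $z=1-o(1)$, so it takes $\Theta(\sigma^{-2})$ further steps.

By then $r,s,r'=o(\sigma)$ and $s'=-\sigma+o(\sigma)$. The only candidate outside the support that is not $o(\sigma)$ is $v_{h'}=c\sigma+o(\sigma)$.

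The coordinate $a_d$ moves by $o(\sigma)$ per step, and by (S2) it would become negative if the support never changed. So $h'$ replaces $a_d$ at a step where $a_d=c\sigma+o(\sigma)$ and $b_d=2c\sigma+o(\sigma)$.

**Stage 4: $b'$ replaces $b_d$.** We measure coordinates in units of $\sigma$ and omit errors $o(1)$. Let $t=1$ be the state just after the last switch.

The donor has $b_d=2c(1-4c)^{t-1}$. The candidates of $b_d$, $a_d$ and $h_d$ are $(1-4c)b_d$, $8cb_d$ and $2cb_d$.

The successor follows (9) with $\chi=16$, starting from $(r',u')=(0,c)$ at $t=0$. Therefore
$$c(1-2c)^{t-1}\le r'\le h'\le1,\qquad h'\ge c,\qquad a'=\tfrac14(r'-s'+1)\in[\tfrac14,\tfrac12].$$

The candidates of $a_d$ and $h_d$ are below all candidates in the support. The candidate $v_{b'}=2cr'$ is below those of $a'$ and $h'$. So the only possible change is that $b'$ replaces $b_d$. Since $v_{b'}\ge2c^2(1-2c)^{t-1}$ and $v_{b_d}=2c(1-4c)^t$, this happens by time $t_0$, and $b'$ enters with value at least $\beta$.

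That last step follows (9) with $\chi=20$, so it preserves the cone. All steps of this stage, and the switch that opens it, have length $\Omega(\sigma)$ in the original units.

**The new point is ready.** The donor is now empty, and (R1) and (R2) hold for the next cycle. Closing the donor and opening the successor change the levels by at most $3c+o(1)$.

If $j<N$, then $\omega_r=1$, so the level was in $[j-1.1-o(1),\,j-0.4]$ at the end of Stage 3. It is now in $[j-1.3,\,j-0.3]$. If $j=N$, the next chain now has level in $[-0.2,0.2]$. In both cases (R3) holds.

The estimates above also confirm the standing bounds at every step. Errors do not accumulate across cycles: the level bounds are absolute, and inherited residual errors are contracted for $\Theta(\sigma^{-2})$ steps in Stage 1.

**Conclusion.** There are $mN-1\ge mN/2$ such cycles, and by (S2) each has at least $1/(7\sigma^2)$ steps. All steps are longer than $\sigma^2$, by (S1) and Stage 4. Discarded entries are at most $8c\sigma+o(\sigma)$.

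Finally, $a^2+b^2=z^2/(5\omega^2)+(4a-2b)^2/20$. So the parked blocks contribute at most $1/5+o(1)$ to $\|w\|^2$, and so do all other blocks together. $\square$

### B.4 Proof of Theorem 2

**Parameters.** Take $c=1/(200\kappa)$, $\sigma=R^{-1/4}$ and $\xi_0$ small enough. Set
$$m=\min\{\lfloor(k-3)/2\rfloor,\ \lfloor\xi_0^2/(4\sigma^2)\rfloor\},\qquad N=\lfloor\xi_0/(\sigma\sqrt m)\rfloor.$$
If $m=0$, then $R$ is bounded and $T\ge1$ suffices. Otherwise $N\ge2$, and Lemma 2 gives
$$\Omega(\sqrt m\,\sigma^{-3})=\Omega(\min\{\sqrt k\,R^{3/4},R\})$$
steps longer than $\delta=\sigma^2$.

Add one coordinate $w_0$, started at zero, and add $w_0^2/(2\kappa)$ to $q$. This coordinate is never selected. Now $\nabla q(w)=Hw-\eta$ for a vector $\eta$ and a matrix $H$ with $\|H\|=1/\kappa$.

**Samples.** Take a finitely supported random vector $\zeta$ with mean zero and second moment $H$. For a small $\tau>0$, replace it with probability $\tau\|\eta\|_1$ by a random signed basis vector of mean $\eta/\|\eta\|_1$. Round the probabilities to rationals, so that $\zeta$ is uniform over a finite list and
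$$\mathbb E\zeta=\tau\eta+O(\tau^2),\qquad\mathbb E\zeta\zeta^T=H+O(\tau).$$
Here the instance is fixed and $\tau\to0$.

Use the samples $x=\tau\zeta$ and $y=1$. All three losses satisfy $\psi'(t)=-1+t+O(t^2)$. So, uniformly on the unit ball,
$$\nabla f(w)=\tau^2\big(Hw-\eta+O(\tau)\big),\qquad D=\kappa\|X\|^2/n=\tau^2(1+O(\tau)).\tag{10}$$
For small $\tau$, the DFO run with sparsity $k_1=2m+3$ is therefore covered by Lemma 2. For a general radius $\theta$, divide the features by $\theta$.

**Sparsity exactly $k$.** Write $k=Gk_1+k_2$ with $0\le k_2<k_1$. Replace each feature, and each starting coordinate, by $G$ consecutive copies divided by $\sqrt G$. Add $k_2$ zero features whose coordinates start at $\sigma$.

These last coordinates never move, and they exceed every discarded entry. The copies stay equal and are selected in whole groups. Step lengths and $\|X\|$ are unchanged, and $\|w\|^2\le1/2+k_1\sigma^2<1$. $\square$

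### B.5 Proof of Theorem 3

The signals enter $q$ with the tiny coefficient $\sigma$. We first produce this factor in several moderate steps, and then encode the features by spins.

**Step 1: auxiliary coordinates.** Fix $K\ge1$. Take $m=1$, $c=1/(2000K\kappa)$ and $\sigma=B^{-K-1}$ for a large integer $B$. Then $1/B=o(1)$. We drop the chain index.

Give each block $K$ further coordinates $l_1,\dots,l_K$, called *levers*, and set $l_0=z$ and $\hat z=B^Kl_K$. Redefine $e_j=\hat z_{j-1}$ and put $E_j=\hat z_{j-1}+\hat z_j+\hat z_{j+1}$, where out-of-range terms are zero. Add $4c\sum\rho_{j,i}^2$ to $q$, with new residuals
$$\rho_{j,i}=l_{j,i}-l_{j,i-1}/B-\sigma E_j\qquad(1\le i\le K).$$
The Hessian still has norm at most $22c+o(1)$.

We use sparsity $5+3K$. Readiness for cycle $j$ now also requires the levers of blocks $j-2,j-1,j$ to be selected. We start in cycle $2$, with donor and receiver set as before and with $l_i=l_{i-1}/B+\sigma$ in blocks $0,1,2$. We check that Section B.3 still applies.

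*Signals.* The standing bounds now include $|\rho|\le3\sigma$. They give $\hat z_j-z_j=\sum_iB^i(\rho_{j,i}+\sigma E_j)=O(1/B)$, so the signal estimates are unchanged. Up to $o(1)$, we have $E_{j-2}=1-z$, $E_{j-1}=E_j=1$ and $E_{j+1}=z$, and all other $E$ vanish.

The candidates (5) change by $o(\sigma)$. A lever has candidate $l-8c\rho+o(\sigma)$. While it is selected, $\rho^+=(1-8c)\rho+o(\sigma)$.

*Slow dynamics.* Define
$$\bar z=\frac{z+5\sum_iB^{-i}l_i}{1+5\sum_iB^{-2i}}.$$
Since $l_i=B^{-i}z+O(\sigma)$, we have $\bar z=z+o(\sigma)$. Suppose $a$, $b$ and all levers of block $j$ are selected. The gradient terms coming from $l_i-l_{i-1}/B$ then telescope, and the numerator changes by
$$5\Big[\sigma^2j-M\Big(\sum_{j'}z_{j'}-1\Big)+c\sigma(2r_{j+1}+s_{j+1})+8c\sigma\sum_{|j'-j|\le1}\sum_i\rho_{j',i}\Big]+O(\sigma^3).$$
The last two terms in the bracket total at most $(9+72K)c\sigma^2<0.05\sigma^2$ in absolute value. So (6), (7) and (S1)–(S3) hold when $L,U,V$ are defined with $\bar z$. Stage 1 needs only $z\ge z_{\text{initial}}-o(\sigma)$, which follows.

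*Support changes.* The levers of the donor and receiver are at least $\sigma-o(\sigma)$, so they stay selected.

Call $h$ and the levers of block $j-2$ *old*. While selected, these levers equal $\sigma(1-z)+o(\sigma)$, as $h$ does in Stage 2. Call $a'$ and the successor's levers *new*. These levers have candidates $(1-8c)l+8c\sigma z+o(\sigma)$. All other levers have candidates $o(\sigma)$. Stage 1 is therefore unchanged.

In Stage 2 there are $K+1$ free places. All $K+1$ new candidates are at least $8c\sigma z-o(\sigma)$, which keeps $b'$ and $h'$ out. Candidates outside the support are at most $8c\sigma z+o(\sigma)$, so an old coordinate leaves only when $1-z\le8cz+o(1)$. Its candidate is then at most $64c^2\sigma z+o(\sigma)$, so it does not return. By the end of the stage, the new coordinates hold all $K+1$ places.

In Stage 3 the new levers have candidates at least $7c\sigma$ and reach $\sigma+o(\sigma)$, while the old candidates become $o(\sigma)$. Stage 4 is unchanged, and the resulting point is ready.

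Taking $N=\lfloor\xi_0/\sigma\rfloor$, with $\xi_0$ now depending on $K$, gives $\Omega(\sigma^{-3})$ steps longer than $\sigma^2$.

**Step 2: encoding by spins.** Add $w_0$ as in Section B.4. Since $\sigma\hat z=l_K/B$, the Hessian has the form
$$H=\sum_t\pi_tu_tu_t^T,\qquad\pi_t\in\{c,8c,M,1/\kappa\}\subset(0,1].$$
Each $Bu_t$ is an integer vector, and for large $B$ every coordinate $i$ satisfies $\sum_t|u_{t,i}|\le6$.

Let $\zeta=\sum_t\varepsilon_tu_t$, where the $\varepsilon_t\in\{0,\pm1\}$ are independent and symmetric with $\mathbb P(\varepsilon_t\ne0)=\pi_t$. Then $\mathbb E\zeta\zeta^T=H$. Modify $\zeta$ as in Section B.4. Its entries remain in $B^{-1}\mathbb Z\cap[-6,6]$.

Set $y=1$. Encode each $\zeta_i$ by a group of $G=12B$ consecutive spins with sum $2B\zeta_i$, arranged uniformly at random and independently across groups. The resulting sample list is invariant under permutations within each group. So DFO with $k=G(5+3K)$ keeps the coordinates of each group equal.

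If these coordinates equal $\theta\tilde w_i/\sqrt G$, then $x^Tw=\tau\zeta^T\tilde w$ with $\tau=\theta\sqrt{B/3}$. We choose $\theta$ so that $\tau$ has the small value used in Section B.4.

On vectors that are constant on groups, $\mathbb Exx^T$ acts as $(B/3)\,\mathbb E\zeta\zeta^T$. On the sum-zero vectors of one group it acts, by symmetry, as a scalar. This scalar is at most $G/(G-1)\le2$, because the group's diagonal block has trace $G$. Hence $\|X\|^2/n=(B/3)\|\mathbb E\zeta\zeta^T\|$ for large $B$, and $\tilde w$ follows the run described by (10).

With $\epsilon=\theta^2\sigma^4$ we obtain
$$T=\Omega(B^{3K+3}),\qquad\lambda^2/\epsilon=k\sigma^{-4}=\Theta(B^{4K+5}),$$
where the constants depend only on $K$ and $\kappa$. Choose $K$ with $(3K+3)/(4K+5)>\alpha$ and let $B\to\infty$. $\square$
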